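# How Many Concepts Does Set Difference Save in Boolean Matrix Decomposition?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Extended Boolean matrix decomposition (EBMD) writes each column of a Boolean matrix as a union of concepts minus another union of concepts. It was proposed so that fewer concepts would suffice, and we ask how many fewer. We consider exact decompositions, with freely chosen concepts, of $m\times n$ matrices with $m\le n\le m^{O(1)}$. A random matrix of density $p\le 1/2$, where $p=(\ln n)^{-o(1)}$, needs $(1+o(1))\,m\min\{1,\,p\ln\ln n/(\ln 2)^2\}$ concepts, against $(1-o(1))m$ with unions alone. Set difference therefore has a sharp threshold of usefulness at density $(\ln 2)^2/\ln\ln n$. With at most $d\le m/2$ ones per column, the worst case is $\Theta(\min\{m,\,d\ln(m/d)+d\ln\ln n\})$. We then allow exceptions to exceptions. With $\ln^* n+\omega(1)$ alternating levels, every matrix needs at most $(1/2+o(1))m$ concepts. If $n\ge m^{1+\Omega(1)}$, this is optimal for almost all matrices, while with $\ln^* n-\omega(1)$ levels almost all matrices still need $(1-o(1))m$.**

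## I. Introduction

A Boolean matrix decomposition (BMD) summarizes $n$ records over $m$ attributes by a list of attribute sets, called concepts, so that each record is a union of concepts. The $m$ singletons always suffice. Lu, Vaidya, Atluri and Hong [10] proposed EBMD, in which a record may also exclude concepts and exclusion takes priority. One of their main motivations was to shorten the list.

For example, let the attributes be the six edges of $K_4$, and let each record be a single edge. BMD needs six concepts. EBMD can use the four stars $S_1,\dots,S_4$, since
$$\{12\}=(S_1\cup S_2)\setminus(S_3\cup S_4).$$

This example is both structured and very sparse. How sparse must data without structure be before set difference saves a constant fraction of the concepts?

Two simple arguments suggest different answers. Counting decompositions leaves room for a saving at constant density. The obvious construction, which includes everything and excludes the zeros, gives a saving at density about $1/\ln n$. We show that the threshold lies between the two, at $(\ln 2)^2/\ln\ln n$. In the optimal construction the exclusions remove most zeros, and a much smaller family of inclusions avoids the rest.

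The double logarithm comes from the two levels of priority in EBMD. It is natural to add further levels, so that an exclusion can itself be overridden. We show that every matrix can then be described with about $m/2$ concepts. For almost all matrices with $m^{1+\Omega(1)}\le n\le m^{O(1)}$, the drop from $m$ to $m/2$ takes place at $\ln^* n\pm O(1)$ levels.

Section II reviews earlier work, and Section III states the problems and results. Section IV proves the lower bounds and Section V gives the constructions. Section VI combines them, and Section VII concludes.

## II. Related Work

Work on EBMD has concerned hardness, heuristics and role mining [10], [11]. We know of no earlier determination of the number of concepts it needs on random or sparse matrices. For BMD this number is the Boolean rank, surveyed in [15]. The example above is essentially the antichain construction of [8].

The closest results are those of Pourmoradnasseri and Theis [17]. They show that a random $n\times n$ matrix of density $1/n\ll p\le1/2$ has Boolean rank $(1-o(1))n$. Their bound for its complement gives an EBMD with $O(pn\ln n)$ concepts when $pn\gg\ln n$. In our range we replace $\ln n$ by $\ln\ln n$ and prove that this is optimal, including the constant.

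Exclusion resembles a negative test in group testing. There, individual testing is asymptotically optimal among nonadaptive designs above density $(\ln2)^2/\ln n$ [4]. We borrow the method of disguised items, and the optimization producing $(\ln 2)^2$, from [1], [4], [6], [14]. Two further difficulties arise here. A disguise must survive several levels of opposite signs, and the concepts are chosen after the data are seen.

Our sparse construction is a cascade of Bloom filters [5], [20], with parameters like those in the disjointness protocol of Sağlam and Tardos [19]. They prove a tight iterated-logarithm tradeoff for rounds of communication, which is a different model. In our multilevel model each record is a decision list [18]. Alternation in such lists is studied for threshold queries in [16].

Our dense construction uses the degree distribution of Luby et al. [13], with an alternating analysis like that of counter braids [12]. The value $m/2$ is familiar for real threshold functions [2], [7]. Here it is attained with Boolean concepts and priorities alone.

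## III. Extended Boolean Rank

*Definition 1 ($r$-level decomposition):* An $r$-level decomposition of $A\in\{0,1\}^{m\times n}$ consists of $C\in\{0,1\}^{m\times k}$ and $X\in\{0,\dots,r\}^{k\times n}$ such that
$$a_{ij}=\Big(\max_l c_{il}x_{lj}\Big)\bmod 2 .$$
The columns $C_l\subseteq[m]$ are the *concepts*, and $x_{lj}$ is the *level* of concept $l$ in record $j$. The least possible $k$ is $\mathrm{rk}_r(A)$.

One level is BMD. Two levels are exactly Definition 1 of [10], with level 2 in place of the entry $-1$. As in that definition, concepts need not be columns of $A$. We have $\mathrm{rk}_{r+1}(A)\le \mathrm{rk}_r(A)\le m$, and passing to a submatrix cannot increase $\mathrm{rk}_r$.

*Definition 2 (iterated logarithm):* $\ln^{(r)}$ is the $r$th iterate of $x\mapsto\max\{1,\ln x\}$, and $\ln^*n$ is the least $r$ with $\ln^{(r)}n=1$.

Throughout, $m\to\infty$ and $m\le n\le m^b$ for a fixed $b$, so that $\ln^{(r)}n\le b\ln^{(r)}m$. Constants may depend on $b$. The matrix $A_p$ has independent entries, each equal to 1 with probability $p$. "W.h.p." means with probability tending to 1.

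### A. Problems

*Problem 1 (typical saving):* At which densities does EBMD save a constant fraction of the concepts?

*Problem 2 (guaranteed saving):* How many concepts suffice when every record has at most $d$ attributes?

*Problem 3 (nested exceptions):* How many levels are needed to save a constant fraction on every matrix, and how large can the fraction be?

### B. Results

*Theorem 1:* If $p\le1/2$ and $\ln(1/p)=o(\ln\ln n)$, then w.h.p.
$$\mathrm{rk}_2(A_p)=(1+o(1))\,m\,\min\Big\{1,\frac{p\ln\ln n}{(\ln2)^2}\Big\}.$$

*Theorem 2:* Fix an even $r\ge2$. If $r>2$, assume $n\ge m^{1+\zeta}$ for a fixed $\zeta>0$. For integers $1\le d\le m/2$, the maximum of $\mathrm{rk}_r$ over matrices with at most $d$ ones per column is
$$\Theta\big(\min\{m,\ d\ln(m/d)+d\ln^{(r)}n\}\big).$$

*Theorem 3:* If $r-\ln^*n\to+\infty$, every $A$ has $\mathrm{rk}_r(A)\le(1/2+o(1))m$. If $n\ge m^{1+\zeta}$ for a fixed $\zeta>0$ and $r\ge1$, then w.h.p.
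$$\frac{\mathrm{rk}_r(A_{1/2})}{m}=\begin{cases}1-o(1)&\text{if } r-\ln^*n\to-\infty,\\ 1/2+o(1)&\text{if } r-\ln^*n\to+\infty.\end{cases}$$

We use standard concentration bounds, the Lovász local lemma and Harris's inequality [3]. The last states that increasing events in independent bits satisfy $\Pr(\bigcap E_i)\ge\prod\Pr(E_i)$. It remains valid if the order on some of the bits is reversed.

## IV. Lower Bounds

### A. Pruning and Coloring

We first discard the rows that the concepts can handle almost individually. Call a family of sets *$K$-light* if, for every $s$, each point lies in at most $Ks^2$ sets of size at most $s$.

*Lemma 1:* Let $0<\varepsilon<1/2$, $0<\kappa\le1$ and $k\le(1-2\varepsilon)\kappa m$. Let $w\ge0$ satisfy $\sum_{s\ge1}w(s)\le\varepsilon$. For any $C_1,\dots,C_k\subseteq[m]$ there is $V\subseteq[m]$ with $|V|\ge\varepsilon m$ whose *edges*, the nonempty sets $C_l\cap V$ with multiplicity, satisfy:

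(a) every $S\subseteq V$ contains at most $\kappa|S|$ edges;

(b) $\sum_{e\ni v}w(|e|)\le1$ for every $v\in V$.

In particular, the edges are $K$-light if $w(s)\ge1/(Ks^2)$.

Proof. Put $\phi(0)=0$ and $\phi(s)=1+w(1)+\dots+w(s)$. Choose $V$ maximizing $\kappa|V|-\sum_l\phi(|C_l\cap V|)$. Comparison with $[m]$ gives $\kappa|V|\ge\kappa m-(1+\varepsilon)k\ge\varepsilon\kappa m$. Comparison with $V\setminus S$ gives (a), and comparison with $V\setminus\{v\}$ gives (b). □

The next lemma is a bounded-component variant of Lovász's forest of representatives [9].

*Lemma 2:* Suppose every $S\subseteq V$ contains at most $(1-\varepsilon)|S|$ edges. Then one can choose a pair of vertices in each edge so that the pairs form a forest whose components, called *blocks*, have at most $2/\varepsilon$ vertices.

Proof. By the fractional form of Hall's theorem, each edge can distribute unit weight among its vertices so that no vertex receives more than $1-\varepsilon$. Shifting weight around cycles, we may assume that the support is a forest in the incidence graph. Root each tree at a vertex of $V$. Every edge has at least two neighbors in this forest. If it has exactly two, they are its pair. Otherwise choose two of its children.

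The pairs of the first kind form trees. Such a tree on $s$ vertices receives weight at least $s-1$, so $s\le1/\varepsilon$. A pair of the second kind joins the top vertices of two different such trees. Each tree meets at most one of these pairs, because its top vertex has at most one parent. □

Color each block properly with 0 and 1. Every edge then has both colors, and this persists if we *flip* the colors in any set of blocks.

*Lemma 3:* If the edges in Lemma 2 are also $K$-light, some coloring gives each edge $e$ at least $\rho|e|$ vertices of each color, where $\rho=\rho(\varepsilon,K)>0$.

Proof. Flip the blocks independently at random. An edge $e$ meets at least $\varepsilon|e|/2$ blocks. Hence some color has fewer than $\varepsilon|e|/8$ vertices in $e$ with probability at most $2\exp(-\varepsilon|e|/16)$.

Consider these bad events for $|e|\ge s_0$, and put $x_e=\exp(-\varepsilon|e|/32)$. For a large constant $s_0$, lightness bounds the sum of $x_f$ over such edges meeting any one block by $\varepsilon/128$. Taking the product over those $f$ that share a block with $e$, we get
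$$x_e\prod_f(1-x_f)\ge\exp(-3\varepsilon|e|/64)\ge2\exp(-\varepsilon|e|/16).$$
The local lemma avoids all bad events. Take $\rho=\min\{\varepsilon/8,1/s_0\}$. □

### B. Two Levels

*Proposition 1:* Under the assumptions of Theorem 1, w.h.p. $\mathrm{rk}_2(A_p)\ge(1-o(1))\,m\min\{1,p\ln\ln n/(\ln2)^2\}$.

Proof. Delete columns so that $n=m$. This changes $L=\ln\ln n$ by $O(1)$. Fix a small $\varepsilon>0$ and put
$$\gamma=\varepsilon/12,\qquad K=2/\gamma,\qquad \kappa=(1-\varepsilon)\min\{1,pL/(\ln2)^2\}.$$
Implied constants may depend on $\varepsilon$, and *polylog* means $(\ln n)^{O(1)}$.

Suppose $A_p$ has an EBMD with at most $(1-2\varepsilon)\kappa n$ concepts. Let $P_l$ and $N_l$ be the sets of columns that include and exclude concept $l$. Each rectangle $C_l\times N_l$ is all zero. Call a zero *exposed* if it lies in none of these rectangles. No rectangle $C_l\times P_l$ can contain an exposed zero. We will use this to find a one that lies in no $C_l\times P_l$.

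The sets constructed below depend on the matrix. We treat them as fixed when estimating probabilities, and the union bounds in Steps 4 and 6 account for the dependence.

*Step 1: tests.* Apply Lemma 1 with $w(s)=1/(Ks^2)$, and then Lemma 2. Keep only the rows in $V$ and the concepts that meet $V$. There are at most $\kappa|V|$ concepts, each with at least two rows.

Let $s_1=\lceil\ln^2n\rceil$. W.h.p. there is no all-zero $s_1\times s_1$ submatrix, since $n^{2s_1}e^{-ps_1^2}\to0$. Call a concept *narrow* if $|C_l|\le s_1$ and *wide* otherwise. A wide concept has $|N_l|\le s_1$. The sets $C_l$ of narrow concepts are the *row tests*. The nonempty sets $N_l$ of wide concepts are the *column tests*.

While some column $j$ has $\sum_{e\ni j}|e|^{-2}>K$, summed over the current column tests, delete it. Each deletion lowers $\sum_e\sum_{s\le|e|}s^{-2}\le2n$ by more than $K$, so at most $\gamma n$ columns are deleted. Both families of tests are now $K$-light.

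*Step 2: cheap rows and columns.* Choose a constant $T$ with $(1-\gamma)^T\le\gamma$. Call a wide concept *special* if $|N_l|<T$. Let $k_0,k_1,k_2$ count the special, narrow and wide concepts.

Some set of at most $2\gamma n$ columns meets all column tests of size at least $T$: sample at rate $\gamma$ and add a point of each missed test. Add also a point of each smaller column test, and call the result $Q$.

Next go through the wide concepts with $N_l=\emptyset$. Assign to each, if possible, a previously unassigned column $z_l\in P_l\setminus Q$. Let $W$ consist of the remaining columns that are neither assigned nor in $Q$. Then
$$|W|\ge(1-3\gamma)n-k_0\ge\varepsilon n,$$
and $z_l$ exists whenever $l$ is wide, $N_l=\emptyset$ and $P_l$ meets $W$.

Put $\psi(s)=-\ln(1-e^{-(1-2\gamma)ps})$. Since $\ln x\ln(1-x)\le(\ln2)^2$ on $(0,1)$,
$$s\psi(s)\le\Lambda:=\frac{(\ln2)^2}{(1-2\gamma)p}.$$
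For a row or column $v$, let $u(v)$ be the sum of $\psi(|e|)$ over the tests through $v$, omitting those of special concepts. Lightness gives $u(v)\le K\sum_ss^2\psi(s)=O(p^{-3})=o(\ln n)$.

The average of $u$ on $V$ is at most $\Lambda k_1/|V|$. Its average on $W$ is at most
$$\frac{\Lambda(k_2-k_0)}{(1-3\gamma)n-k_0}\le\frac{\Lambda k_2}{(1-3\gamma)n}.$$
By Markov's inequality, there are sets $G\subseteq V$ and $H\subseteq W$, each of proportion at least $\gamma$, such that for $i\in G$ and $j\in H$,
$$u(i)+u(j)\le\frac{\Lambda\kappa}{(1-\gamma)(1-3\gamma)}\le(1-\varepsilon/2)L.\tag{1}$$

We now thin $G$ and $H$. Keep each point with probability $\gamma/2$. Then drop all points of each test of size $s\ge T'$ that has more than $\gamma s$ kept points. For a large constant $T'$, a kept point is dropped with probability at most $\sum_{s\ge T'}Ks^2e^{-\Omega(s)}\le1/2$. Finally, keep one row of $G$ in each block that it meets. We may thus assume that $|G|,|H|=\Omega(n)$, and that a test of size $s$ contains at most $\gamma s+O(1)$ of their points.

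*Step 3: exposing a zero.* A *line* is a set $e\times\{j\}$ with $e$ a row test, or $\{i\}\times e$ with $e$ a column test. A set $D$ of entries is *admissible* if it contains no line and meets each line of size $s$ in at most $\gamma s+O(1)$ entries.

For $(i,j)\in D$, let $F_D(i,j)$ be the event that $a_{ij}=0$ and every line through $(i,j)$ has a one outside $D$. This event makes $(i,j)$ exposed, because any rectangle $C_l\times N_l$ containing $(i,j)$ contains a line through it.

Let $D$ be admissible. A line whose size $s$ exceeds a suitable constant has a one outside $D$ with probability at least $e^{-\psi(s)}$. There are $O(1)$ shorter lines through $(i,j)$, including those of special concepts, and each succeeds with probability at least $p$. Harris's inequality gives $\Pr(F_D(i,j))\ge p^{O(1)}e^{-u(i)-u(j)}$. Using (1),
$$\Pr(F_D(i,j))\ge\begin{cases}\delta:=e^{-(1-\varepsilon/3)L}&\text{if }(i,j)\in G\times H,\\ n^{-o(1)}&\text{always.}\end{cases}\tag{2}$$

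*Step 4: inclusions are thin.* Let $\Gamma(v)$ consist of $v$ and all points that share a test with it. Then $|\Gamma(v)|\le\Delta:=Ks_1^3$. Put $s_2=\lceil\Delta^5\ln^3n\rceil$. We claim that w.h.p. every $s_2\times s_2$ rectangle in $G\times H$ contains an exposed zero.

Each singleton $D=\{(i,j)\}$ in $G\times H$ is admissible, since row tests have at least two points and column tests meet $Q$. On each side of the rectangle, greedily choose at least $s_2/\Delta^2$ points with disjoint sets $\Gamma$. The corresponding events $F_{\{(i,j)\}}(i,j)$ are independent. All fail with probability at most
$$\exp(-\delta s_2^2/\Delta^4)\le\exp(-s_2\Delta\ln^2n).$$
These events are specified by the chosen points and the tests through them, which leaves $\exp(O(s_2\Delta\ln n))$ possibilities. A union bound proves the claim for all decompositions at once.

Call a concept *vertical* if $|C_l\cap G|\le s_2$, and *horizontal* otherwise. A horizontal concept is wide, and the claim gives $|P_l\cap H|\le s_2$.

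Keeping these labels, remove from $G$ the rows in more than $s_2\ln n$ vertical concepts. Remove from $H$ the columns in more than $s_2\ln n$ sets $P_l$ of horizontal concepts. Each of $G,H$ loses at most $n/\ln n$ points.

*Step 5: an uncovered one.* Flip the blocks at random, and color $H$ at random. This splits $G$ and $H$ into color classes $G_0,G_1$ and $H_0,H_1$, with independent fair colors. If $Y$ is binomial with parameters $g$ and $1/2$, then $\mathbb E[Y/(1+g-Y)]\le1$. Apply this to every $C_l\cap G$ and $P_l\cap H$. By Markov's inequality, we can fix a coloring with $\Omega(n)$ *root rows* $i\in G_1$ and $\Omega(n)$ *root columns* $j\in H_1$ that satisfy
$$\sum_{l:\,i\in C_l}\frac1{1+|C_l\cap G_0|}=O(1),\qquad \sum_{l:\,j\in P_l}\frac1{1+|P_l\cap H_0|}=O(1).\tag{3}$$

Fix a root row $i$ and a root column $j$. A concept is *relevant* if it is vertical with $i\in C_l$, or horizontal with $j\in P_l$. There are polylog many relevant concepts. Give each a witness set $B_l$ as follows.

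- For vertical $l$, put $\nu_l=|C_l\cap G_0|$. If $\nu_l>0$, let $B_l=C_l\cap G_0$. Otherwise let $B_l$ consist of the color-0 row of its pair.
- For horizontal $l$, put $\nu_l=|P_l\cap H_0|$. If $\nu_l>0$, let $B_l=P_l\cap H_0$. Otherwise let $B_l=\{z_l\}$ if $N_l=\emptyset$, and $B_l=\emptyset$ if $N_l\neq\emptyset$.

Let $Z$ and $Z'$ be the unions of the vertical and the horizontal witness sets, and put
$$D=(Z\times\{j\})\cup(\{i\}\times Z').$$
Here $i\notin Z$ and $j\notin Z'$. By (3), both $Z\setminus G$ and $Z'\setminus H$ have size $O(1)$. No row test lies in $Z$, since all of $Z$ has color 0. No column test lies in $Z'$, since $Z'$ misses $Q$. A line that meets $D$ but lies in neither row $i$ nor column $j$ meets $D$ once and has size at least two. Hence $D$ is admissible.

Let $E_{ij}$ be the event that $a_{ij}=1$ and every relevant concept meets its requirement:

- for vertical $l$, $F_D(i',j)$ holds for some $i'\in B_l$;
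- for horizontal $l$ with $B_l\ne\emptyset$, $F_D(i,j')$ holds for some $j'\in B_l$;
- for horizontal $l$ with $B_l=\emptyset$, there is a one in $\{i\}\times(N_l\cap Q)$.

This event contradicts the decomposition. Indeed, some $l$ must have $(i,j)\in C_l\times P_l$. That concept is relevant, and its requirement puts either an exposed zero in $C_l\times P_l$ or a one in $C_l\times N_l$.

All requirements are decreasing in the entries of $D$ and increasing in the other entries, so Harris's inequality applies. Put $h=e^{(1-\varepsilon/6)L}$. By (3), $O(1)$ relevant concepts have $\nu_l=0$, and $O(h)$ have $1\le\nu_l\le h$. By (2), their requirements hold together with probability at least $n^{-o(1)}\delta^{O(h)}=n^{-o(1)}$.

It remains to treat $\nu_l>h$. Put $s_0=L^2/p=e^{o(L)}$. Polylog many lines meet $D$, and each one longer than $s_0$ lacks a one outside $D$ with probability at most $e^{-L^2/2}$. We may therefore ignore these long lines at a total cost of $o(1)$. The set $B_l$ then has at least $h/(Ks_0^3)^2=he^{-o(L)}$ points whose events $F_D$ are independent. All of them fail with probability at most $\exp(-e^{(\varepsilon/6-o(1))L})$. So the requirements with $\nu_l>h$ hold together with probability $1-o(1)$. Altogether,
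$$\Pr(E_{ij})\ge n^{-o(1)}.$$

*Step 6: many independent roots.* Let $\Gamma^*(i)$ be the union of $\Gamma(v)$ over $v\in Z\cup\{i\}$. Let $\Gamma^*(j)$ be the union of $\Gamma(v)$ over $v\in Z'\cup\{j\}$, together with the sets $N_l$ of the relevant horizontal concepts. These sets depend only on $i$ and on $j$ respectively, and have polylog size. The event $E_{ij}$ depends only on $\Gamma^*(i)\times\Gamma^*(j)$.

Each point lies in polylog many tests and sets $\Gamma(v)$. It also lies in polylog many witness sets, by the last removal in Step 4, the bounded size of blocks, and the distinctness of the $z_l$. Each concept is relevant through at most $s_2$ root rows or root columns. Hence each point lies in polylog many sets $\Gamma^*$.

We can therefore choose $n^{1-o(1)}$ root rows and $n^{1-o(1)}$ root columns with disjoint sets $\Gamma^*$. Their events $E_{ij}$ are independent, and all fail with probability at most $\exp(-n^{2-o(1)})$. These events are specified by polylog many indices per chosen row and column, which leaves $\exp(n^{1+o(1)})$ possibilities. By a union bound, w.h.p. no such decomposition exists. Let $\varepsilon\to0$. □

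### C. Many Levels

*Proposition 2:* For all $\varepsilon\in(0,1/3)$ and $\zeta\in(0,1]$ there is $K_0$ with the following property. If $n\ge m^{1+\zeta}$, $p\le1/2$ and $p\ln^{(r)}m\ge K_0$, then w.h.p. $\mathrm{rk}_r(A_p)>(1-3\varepsilon)m$. Both $p$ and $r\ge1$ may depend on $m$.

Proof. Fix at most $(1-3\varepsilon)m$ concepts. Let $K=4/\varepsilon$, take $\rho$ from Lemma 3, and put $\psi(s)=-\ln(1-e^{-\rho ps})$. Comparison with an integral gives $\sum_s\psi(s)\le2/(\rho p)$. Apply Lemma 1 with
$$\kappa=1-\varepsilon,\qquad w(s)=\frac1{Ks^2}+\frac{\varepsilon\rho p}{4}\psi(s).$$
Color $V$ by Lemma 3, with at least half of it in color 1.

*Step 1: an obstruction.* For a random column $a$, let $U_0$ consist of the vertices whose value in $a$ equals their color. Vertices belong to $U_0$ independently, each with probability at least $p$. Let $U_t$ consist of those $v\in U_0$ for which every edge through $v$ contains an oppositely colored vertex of $U_{t-1}$. These sets decrease with $t$ and are increasing functions of $U_0$.

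Suppose the concepts represent $a$ with $r$ levels. We show by induction on $t\le r$ that no vertex of $U_t$ lies in a concept of level above $r-t$. Otherwise some $v\in U_t$ lies in a concept of level exactly $r-t+1$. That concept contains an oppositely colored vertex of $U_{t-1}$. Both vertices have maximum level $r-t+1$, so they have the same value, a contradiction. Consequently, *a representable column has no color-1 vertex in $U_r$.*

*Step 2: the sets $U_t$ are hard to avoid.* Define
$$\theta_0=\tfrac12,\quad\theta_t=\frac{\theta_{t-1}}{64t},\qquad g_0=K_1p^{-4},\quad g_1=e^{K_2/p},\quad g_t=\exp(g_{t-1}^5)\ \ (t\ge2).$$
We have $1/\theta_t=2\cdot64^t\,t!$, whereas $g_t$ grows like a tower. So we can choose $K_1$ and then $K_2$ large in terms of $\varepsilon,\zeta$ to ensure that
$$g^{\theta_t/2}\ge(7/\rho)\ln g\quad(t\ge0,\ g\ge g_t),\qquad g_t\ge g_{t-1}^{32t}\quad(t\ge1).\tag{4}$$
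We claim that for all $v\in V$ and all $S\subseteq V$ with $|S|\ge g_t$,
$$\Pr(v\in U_t)\ge g_t^{-1/4},\qquad \Pr(S\cap U_t=\emptyset)\le\exp(-|S|^{\theta_t}).\tag{5}$$

Both bounds are immediate for $t=0$. Let $t\ge1$, and call an edge *deficient* if its intersection with $U_{t-1}$ lacks a color. Let $s\ge g_{t-1}^2$. By induction and (4), a given vertex lies in a deficient edge of size above $s$ with probability at most
$$\sum_{g>s}2Kg^2\exp\big(-(\rho g)^{\theta_{t-1}}\big)\le\exp(-s^{\theta_{t-1}/2}).\tag{6}$$

For $t=1$, Harris's inequality and Lemma 1(b) give
$$\Pr(v\in U_1)\ge p\exp\Big(-\sum_{e\ni v}\psi(|e|)\Big)\ge pe^{-4/(\varepsilon\rho p)}\ge g_1^{-1/4}.$$
For $t\ge2$, take $s=g_{t-1}^2$. In each of the at most $Ks^2$ edges through $v$ of size at most $s$, choose one oppositely colored vertex. Require that these vertices lie in $U_{t-1}$, that $v\in U_0$, and that no larger edge through $v$ is deficient. Harris's inequality and (6) give
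$$\Pr(v\in U_t)\ge\tfrac p2\,g_{t-1}^{-Ks^2/4}\ge g_t^{-1/4}.$$

For the second bound in (5), put $g=|S|$ and $s=g^{1/(16t)}\ge g_{t-1}^2$. Define $U_t^s\supseteq U_t$ in the same way as $U_t$, but using only edges of size at most $s$. Measure distance through these edges. A ball of radius $2t$ has at most $(Ks^3)^{2t}\le\sqrt g$ vertices. Hence $S$ contains at least $\sqrt g$ vertices with disjoint balls of radius $t$. Their memberships in $U^s_t$ are independent.

Suppose no vertex in these balls lies in a deficient edge of size above $s$. Then induction on $t'\le t$ shows that $U^s_{t'}$ and $U_{t'}$ agree within distance $t-t'$ of each center. The balls have at most $g^2$ vertices in total, so (4) and (6) give
$$\Pr(S\cap U_t=\emptyset)\le\exp(-g^{1/4})+g^2\exp(-g^{2\theta_t})\le\exp(-g^{\theta_t}).$$
This proves (5).

*Step 3: all concept families at once.* Put $\lambda=\max\{6,4/\zeta\}$ and $K_0=\lambda K_2$. We have $g_1^\lambda=e^{K_0/p}$ and $g_t^\lambda\le\exp(g_{t-1}^\lambda)$ for $t\ge2$. The hypothesis therefore gives $g_r^\lambda\le m$. Take $s=m^{\zeta/2}\ge g_r^2$.

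In each edge larger than $s$, mark a set of $\lceil\rho s\rceil$ vertices of each color. Mark one further color-1 set of this size. The *sketch* of the concepts consists of $V$, its coloring, the edges of size at most $s$, and the marked sets. There are $\exp(O(ms\ln m))=e^{o(n)}$ sketches.

Let $E$ be the event that $U_r^s$ meets every marked set. It depends only on the sketch and the column. By (4) and (5), each marked set is missed with probability at most $\exp(-\ln^2(\rho s))=o(1/m)$, so $\Pr(E)\ge1/2$.

On $E$, every large edge has both colors in each $U_t^s$ with $t\le r$. Induction gives $U_t=U_t^s$ for all these $t$, so $U_r$ has a color-1 vertex. Thus no family with this sketch represents the column. The probability that some sketch escapes $E$ in all $n$ columns is at most $e^{o(n)}2^{-n}$. □

### D. Unlimited Levels

The last bound is a standard counting argument in the style of Cover [7].

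*Lemma 4:* If $n/m\to\infty$, then w.h.p. $\mathrm{rk}_r(A_{1/2})\ge(1/2-o(1))m$ for all $r$.

Proof. Any $k+1$ rows of $C$ have a real linear dependency $\alpha$ with a positive entry. No representable column is 1 wherever $\alpha>0$ and 0 wherever $\alpha<0$. Indeed, some concept would have to meet the support of $\alpha$. One of highest level contains rows of both signs and gives them the same value.

The representable columns thus have VC dimension at most $k$. By Sauer's lemma [21] there are at most $\sum_{i\le k}\binom mi$ of them. For $k=\lfloor(1/2-\varepsilon)m\rfloor$, at most $2^{m^2}2^{(1-\Omega(1))mn}=o(2^{mn})$ matrices are therefore representable. □

## V. Constructions

We assign levels from the top down. An entry is *settled* once its row lies in a concept that its column has used. At a level of parity $c$, a column may use any concept whose unsettled entries all have value $c$. Unused concepts get level 0. The decomposition is complete when all ones are settled.

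### A. Sparse Matrices

*Lemma 5:* Suppose each column has at most $s$ unsettled entries of value $c$ and at most $t$ of the other value, where $t\ge1$. Let $h\ge1$ be an integer. One level of parity $c$, with at most $4th$ new concepts, can leave at most $\max\{6se^{-h},3\ln n\}$ unsettled entries of value $c$ in each column. If $h>\ln(mn)$, it can leave none.

Proof. Take $h$ independent random maps from the rows to $\lceil3t\rceil$ buckets, and use the buckets as concepts. In a given column, condition on the images of the unsettled entries of value $1-c$. The entries of value $c$ then remain unsettled independently, each with probability at most $3^{-h}$. Apply the Chernoff bound $\Pr(Y\ge y)\le2^{-y}$, valid for $y\ge6\mathbb EY$, and a union bound over the columns. If $h>\ln(mn)$, the expected total number left is below 1. □

*Lemma 6:* Suppose levels $r,\dots,1$ are still available, where $r\ge2$ is even. Suppose each column has at most $d$ unsettled ones, where $1\le d\le m/2$. Then $O(d\ln(m/d)+d\ln^{(r)}n)$ further concepts complete the decomposition, with a constant independent of $r$.

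Proof. If $d\le\sqrt m$, Lemma 5 settles all zeros at level 2 with $O(d\ln n)=O(d\ln(m/d))$ concepts. The concept $[m]$ at level 1 then finishes.

Let $d>\sqrt m$. We may assume $r\le\ln^*n+1$. Put $y_i=\ln^{(r-i)}n$ for $0\le i<r$, so that $\ln y_i\le y_{i-1}$ and $\sum_i1/y_i=O(1)$. Step $i$ applies Lemma 5 at level $r-i+1$. For $i<r$, we make it leave at most $d/y_i^2$ unsettled entries of its value. This target exceeds $3\ln n$.

Step 1 takes $t=d$ and $h=O(\ln(m/d)+y_0)$. Each later step takes $s=d$, $t=d/y_{i-1}^2$ and $h=O(y_{i-1})$, and costs $O(d/y_{i-1})$ concepts. Since $y_{r-1}=\ln n$, step $r$ can settle all remaining ones. □

*Lemma 7:* Under the assumptions of Theorem 1, w.h.p. $\mathrm{rk}_2(A_p)\le(1+o(1))\,pm\ln\ln n/(\ln2)^2$.

Proof. W.h.p. every column has at most $d=(1+o(1))pm$ ones. At level 2, use $h$ random maps into $\lceil d/\ln2\rceil$ buckets. By the bounded-differences inequality, w.h.p. the ones of every column occupy at most a fraction $1/2+o(1)$ of the buckets of every map.

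Hence some $h=(1+o(1))\ln\ln n/\ln2$ leaves each zero unsettled with conditional probability at most $p/(6\ln n)$. As in Lemma 5, we can arrange that at most $pm/\ln n$ zeros remain in each column. Lemma 5 then settles all ones at level 1 with $O(pm)$ further concepts. □

### B. Arbitrary Matrices

*Lemma 8:* For all $\beta>1/2$ and $\delta>0$ there is a constant $T$ with the following property. For every $A$ with $m$ large, at most $(\beta+\delta)m$ concepts settle all but $\delta m$ entries of every column within the top $T$ levels.

Proof. First consider a group of $B$ rows with $\lceil\beta B\rceil$ concepts. Fix an integer $M>\max\{2,4/\delta\}$. Each row independently chooses a degree $D\in\{2,\dots,M\}$ with probability $1/(D(D-1))$, or degree 0 with the remaining probability $1/M$. It joins $D$ uniformly random concepts. A column uses every permitted concept at every level. Let $c_t$ be the value written at the $t$th level from the top, and put $c_0=1-c_1$.

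Let $B\to\infty$ along columns in which the fraction of entries of value $c$ tends to $p_c$. Any fixed-depth neighborhood of a row in the incidence graph converges in distribution to a branching tree. In this tree, a concept has independent Poisson numbers of child rows of value $c$ and degree $D$, with means $p_c/(\beta(D-1))$. Each such row has $D-1$ child concepts.

Declare no row *cleared* at step 0. A row of value $c_t$ is cleared at step $t$ if it has a child concept whose children of value $c_{t-1}$ are all cleared at step $t-1$. A row cleared at step $t$ is settled by that step.

The number of children of a concept that have value $c_t$ and are not cleared at step $t$ is Poisson. Call its mean $\mu_t$. Then $\mu_0\le(1+\ln M)/\beta$, and
$$\mu_t=\frac{p_{c_t}}\beta\sum_{D=2}^M\frac{(1-e^{-\mu_{t-1}})^{D-1}}{D-1}\le\frac{p_{c_t}}\beta\,\mu_{t-1}.$$
Since $p_0p_1\le1/4$, we get $\mu_t\le\mu_{t-2}/(4\beta^2)$. Thus $\mu_t\to0$, uniformly in $p_0,p_1$.

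The root, if it has value $c_t$, fails to be cleared at step $t$ with probability at most $1/M+\mu_{t-1}$. Choose $T$ so that this is below $\delta/3$ for $t=T-1$ and $t=T$. Then for some fixed $B\ge1/\delta$, every column in $\{0,1\}^B$ has expected unsettled fraction at most $\delta/2$. Otherwise a sequence of counterexamples with convergent fractions would contradict the limit.

Split $[m]$ into groups of $B$ rows, with fewer than $B$ left over, and use independent copies of the construction. By Hoeffding's inequality, a given column has more than $\delta m$ unsettled entries with probability $e^{-\Omega(m)}$. A union bound over the $n$ columns finishes the proof. □

## VI. Proofs of the Theorems

*Proof of Theorem 1.* Combine Proposition 1, Lemma 7 and the bound $\mathrm{rk}_2\le m$. □

*Proof of Theorem 2.* Lemma 6 and $\mathrm{rk}_r\le m$ give the upper bound. If $k$ concepts always suffice, then
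$$\binom md^n\le2^{mk}(r+1)^{kn}\le(2r+2)^{kn},$$
so $k=\Omega(d\ln(m/d))$. This settles the case $d\le\sqrt m$.

For $d>\sqrt m$, put $p=K'/\ln^{(r)}n$ with a large constant $K'$, and let $m'=\min\{m,\lfloor d/(2p)\rfloor\}\ge\sqrt m$. W.h.p. a random $m'\times n$ matrix of density $p$ has at most $d$ ones per column. W.h.p. it also needs at least $m'/2$ concepts, by Proposition 1 if $r=2$ and by Proposition 2 otherwise. Padding with zero rows gives $k=\Omega(\min\{m,d\ln^{(r)}n\})$. □

*Proof of Theorem 3.* Suppose $r-\ln^*n\to+\infty$. Apply Lemma 8, and then Lemma 6 with $d=\delta m$ and an even number of levels that is at least $\ln^*n$. This uses $(\beta+O(\delta\ln(1/\delta)))m$ concepts. Let $\beta\to1/2$ and $\delta\to0$. When $n\ge m^{1+\zeta}$, Lemma 4 gives the matching lower bound.

If $r-\ln^*n\to-\infty$, then $\ln^{(r)}m\to\infty$. Proposition 2 then applies with $p=1/2$ and every fixed small $\varepsilon$. □

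## VII. Conclusion

For the random matrices of Theorem 1, set difference starts to save a constant fraction of the concepts at density $(\ln2)^2/\ln\ln n$. Nested exceptions halve the trivial number of concepts for every matrix with polynomially many records. When $n\ge m^{1+\zeta}$, about $\ln^*n$ levels are necessary for this, and further levels bring no further asymptotic gain on almost all matrices.

These results are asymptotic, and lower-order terms will matter at practical sizes. We have not determined the leading constant of $\mathrm{rk}_2(A_p)$ for $p\le(\ln n)^{-\Omega(1)}$, or whether Proposition 2 extends to square matrices.
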